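# Sharp step sizes beyond 2/L for a viscosity algorithm for convex minimization, generalized mixed equilibrium and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Jung's explicit algorithm for a common solution of a constrained convex minimization problem, a generalized mixed equilibrium problem and a fixed point problem for a continuous pseudocontractive self-mapping in a Hilbert space. In Jung's theorem the gradient is $(1/L)$-inverse strongly monotone, and the gradient step is tied to the viscosity weight and tends to $2/L$ from below. We untie the two parameters. For a constant step $\lambda$, a constant relaxation parameter $\beta\in(0,1)$ and constant resolvent parameters, the algorithm converges strongly for all consistent data and all vanishing nonsummable viscosity weights if and only if
$$\lambda L\le 3\quad\text{and}\quad(1-\beta)\lambda L<2 .$$
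With strict inequalities, convergence extends to variable parameters, provided the steps and resolvent parameters vary slowly and stay away from zero and the relaxation parameters stay away from $0$ and $1$. For $m$ resolvents the number $3$ becomes $2+2/m$. The result is false if the gradient is replaced by a general inverse strongly monotone mapping.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 49J40, 90C25.

*Key words and phrases.* Gradient-projection algorithm, generalized mixed equilibrium problem, pseudocontractive mapping, viscosity method, sharp step size.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. We consider three problems on $C$.

The first is to minimize a differentiable convex function $f$ over $C$. Its solution set is denoted by $S$. When $\nabla f$ is $L$-Lipschitzian, the basic tool is the mapping $P_C(I-\lambda\nabla f)$, which is averaged for $0<\lambda<2/L$. Xu [16] and Ceng, Ansari and Yao [5] combined this fact with viscosity and hybrid steepest descent steps [17] to obtain strong convergence.

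The second is the generalized mixed equilibrium problem of Peng and Yao [12]: find $x\in C$ with
$$\Theta(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0\qquad\forall y\in C. \tag{1.1}$$
Its solution set is denoted by $GMEP(\Theta,\varphi,B)$.

The third is to find a fixed point of a continuous pseudocontractive mapping $T$.

Extending [7], Jung [8] treated the three problems together by the algorithm
$$\begin{aligned}
x_{n+1}&=\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)\big(\beta_nx_n+(1-\beta_n)S_nT_{r_n}K_{\nu_n}x_n\big),\\
S_n&=\frac{P_C(I-\lambda_n\nabla f)-\alpha_nI}{1-\alpha_n}.
\end{aligned}\tag{1.2}$$
Here $K_\nu$ and $T_r$ are the resolvents of the second and third problems, $V$ is Lipschitzian, and $G$ is Lipschitzian and strongly monotone. Theorem 3.3 of [8] gives strong convergence to a common solution when
$$\alpha_n=\frac{2-\lambda_nL}{4}\downarrow\!\!\!\!\!\phantom{x}\ \text{is positive and tends to }0,\qquad \sum_n\alpha_n=\infty,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1,$$
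and $\nu_n,r_n$ are bounded away from zero with vanishing increments. No monotonicity of $\{\alpha_n\}$ is required. The bound $\lambda_n<2/L$ serves to make $S_n$ nonexpansive. Later work on related schemes has weakened other conditions. For example, Sulaver [13] determines how fast a resolvent parameter may vanish.

It is known that relaxation permits steps above $2/L$ in forward–backward methods; see Latafat and Patrinos [9] and Giselsson and Moursi [6]. For compositions, the closest results we know are the rules for conically averaged mappings in [6] and in Bartz, Dao and Phan [3]. If $W$ is a composition of $m$ resolvents, these rules show that $\beta I+(1-\beta)P_C(I-\lambda\nabla f)W$ is averaged when
$$\lambda L<2+\frac{2\beta}{1+m\beta}. \tag{1.3}$$
For (1.2) we have $m=2$, and the right side of (1.3) is always below $8/3$.

In this paper we choose $\alpha_n$ and $\lambda_n$ independently and show that the true threshold is
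$$\min\Big\{2+\frac2m,\ \frac{2}{1-\beta}\Big\}. \tag{1.4}$$
Strong convergence holds when $\lambda L$ is below (1.4), and it can fail when $\lambda L$ is above (1.4). For $m\ge2$ and constant parameters we also decide the case of equality for the algorithm (1.2). The number (1.4) exceeds the bound in (1.3) for every $\beta\in(0,1)$ and every $m\geq 1$. For $m=2$ and $\beta=1/3$, the bounds on $\lambda L$ given by [8], by (1.3) and by (1.4) are $2$, $12/5$ and $3$.

Inverse strong monotonicity of $\nabla f$ alone cannot give (1.4) (Remark 3.6). We therefore replace the distance to a solution by a Lyapunov function that also contains the value of $f$ and, with a negative sign, the squared displacement of $W$. Using function values to exploit gradient structure is an established idea. It appears in the multiplier method of Zames and Falb [18] and in the analysis of first-order methods [10, 14]. To our knowledge, the particular function used here and the threshold (1.4) are new.

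## 2. Preliminaries and Lemmas

Strong and weak convergence are written $\to$ and $\rightharpoonup$. A mapping $F:C\to H$ is *$c$-inverse strongly monotone* ($c$-ism) if $\langle Fx-Fy,x-y\rangle\ge c\|Fx-Fy\|^2$ on $C$. A mapping $T$ is *pseudocontractive* if $I-T$ is monotone.

The gradient of a convex function on $H$ is $(1/L)$-ism whenever it is $L$-Lipschitzian [2]. As in the proof in [8], we work with the $(1/L)$-ism property on $C$.

Suppose that $f$ is convex and differentiable with $\nabla f$ $(1/L)$-ism on $C$. Fix $p\in C$ and, for $w\in C$, put
$$\psi(w)=f(w)-f(p)-\langle\nabla f(p),w-p\rangle,\qquad h(w)=\langle\nabla f(w)-\nabla f(p),w-p\rangle .$$
Convexity, inverse strong monotonicity and integration along segments give, for $w,w'\in C$,
$$0\le\psi(w)\le h(w)\le L\|w-p\|^2,\qquad \|\nabla f(w)-\nabla f(p)\|^2\le Lh(w), \tag{2.1}$$
$$0\le\psi(w')-\psi(w)-\langle\nabla f(w)-\nabla f(p),w'-w\rangle\le\frac L2\|w'-w\|^2. \tag{2.2}$$

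**Lemma 2.1** (see [4]). *Let $M$ be maximal monotone and let $J_\nu=(I+\nu M)^{-1}$ for $\nu>0$. Then:*

(a) *$J_\nu$ is firmly nonexpansive, and its fixed point set is the closed convex set $M^{-1}0$;*

(b) *$\|J_{\nu'}x-J_\nu x\|\le|1-\nu'/\nu|\,\|x-J_\nu x\|$ for all $x\in H$ and $\nu,\nu'>0$;*

(c) *if $v_n\in Mu_n$, $u_n\rightharpoonup u$ and $v_n\to0$, then $0\in Mu$.*

For (1.1) we assume that $B:C\to H$ is continuous and monotone, that $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and that $\Theta:C\times C\to\mathbb R$ satisfies the following conditions on $C$:

- (A1) $\Theta(x,x)=0$;
- (A2) $\Theta(x,y)+\Theta(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- (A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.2** ([19]; [8, Lemma 2.5]). *For every $x\in H$ and $\nu>0$ there is a unique $u=K_\nu x\in C$ such that*
$$\Theta(u,y)+\langle Bu,y-u\rangle+\varphi(y)-\varphi(u)+\frac1\nu\langle y-u,u-x\rangle\ge0\qquad\forall y\in C .$$

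Following [1], write $v\in Mu$ if $u\in C$ and
$$\Theta(u,y)+\langle Bu,y-u\rangle+\varphi(y)-\varphi(u)\ge\langle v,y-u\rangle\qquad\forall y\in C .$$
This operator is monotone by (A2) and the monotonicity of $B$. By Lemma 2.2 and Minty's theorem it is maximal. Its resolvent is $K_\nu$, and $M^{-1}0=GMEP(\Theta,\varphi,B)$.

The resolvent $T_r$ is the special case $\Theta=0$, $\varphi=0$, $B=I-T$. The zeros of the corresponding operator form the set $Fix(P_CT)$, which equals $Fix(T)$ when $T(C)\subset C$.

**Lemma 2.3.** *Let $J_1,\dots,J_m:H\to H$ be firmly nonexpansive and let $W=J_m\cdots J_1$. For $x\in H$ put*
$$u_0=x,\qquad u_i=J_iu_{i-1},\qquad a_i=u_{i-1}-u_i,\qquad e=x-Wx=\sum_i a_i .$$
*Use primes for the same quantities at $x'\in H$. Then*
$$\langle e-e',x-x'\rangle=\sum_i\langle a_i-a_i',u_i-u_i'\rangle+\frac12\sum_i\|a_i-a_i'\|^2+\frac12\|e-e'\|^2, \tag{2.3}$$
*and every term of the first sum is nonnegative. In particular, $I-W$ is $\frac{m+1}{2m}$-ism.*

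*Proof.* Add the identities
$$\|u_{i-1}-u_{i-1}'\|^2-\|u_i-u_i'\|^2=2\langle a_i-a_i',u_i-u_i'\rangle+\|a_i-a_i'\|^2 .$$
The left sides add up to $2\langle e-e',x-x'\rangle-\|e-e'\|^2$, which gives (2.3). The sign assertion is firm nonexpansiveness. The last assertion follows from $\|e-e'\|^2\le m\sum_i\|a_i-a_i'\|^2$. ∎

**Lemma 2.4** ([15]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\xi_n)s_n+\xi_nb_n$, where $\xi_n\in[0,1]$, $\sum_n\xi_n=\infty$ and $\limsup_n b_n\le0$. Then $s_n\to0$.*

## 3. Main results

The following assumptions are in force in this section.

- $f$ is convex and differentiable on $C$, the gradient $\nabla f$ is $(1/L)$-ism on $C$ with $L>0$, and $S=\arg\min_Cf$.
- $m\ge1$, and $M_1,\dots,M_m$ are maximal monotone operators with domains in $C$ and resolvents $J^i_\nu$.
- $\Omega:=S\cap M_1^{-1}0\cap\dots\cap M_m^{-1}0\ne\emptyset$.
- $V:H\to H$ is $l$-Lipschitzian, and $G:H\to H$ is Lipschitzian and $\eta$-strongly monotone.
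- $\mu>0$, $\gamma\ge0$ and $\sigma:=\mu\eta-\gamma l>0$.

The mapping $A:=\mu G-\gamma V$ is Lipschitzian and $\sigma$-strongly monotone. Hence there is exactly one $q\in\Omega$ with
$$\langle Aq,p-q\rangle\ge0\qquad\forall p\in\Omega. \tag{3.1}$$

Starting from $x_1\in H$, we consider the algorithm
$$\begin{cases}
w_n=W_nx_n,\qquad W_n=J^m_{\nu_{m,n}}\cdots J^1_{\nu_{1,n}},\\[2pt]
S_nw_n=\dfrac{P_C(w_n-\lambda_n\nabla f(w_n))-\theta_nw_n}{1-\theta_n},\\[8pt]
x_{n+1}=\alpha_n\gamma Vx_n+(I-\alpha_n\mu G)\big(\beta_nx_n+(1-\beta_n)S_nw_n\big),
\end{cases}\tag{3.2}$$
where $\alpha_n\in(0,\frac12)$, $\theta_n\in[0,\alpha_n]$, $\beta_n\in(0,1)$ and $\lambda_n,\nu_{i,n}>0$. The algorithm (1.2) is the case $m=2$, $J^1_\nu=K_\nu$, $J^2_r=T_r$, $\theta_n=\alpha_n$. The choice $\theta_n=0$ gives the ordinary gradient-projection step.

The key estimate concerns one step without viscosity.

**Lemma 3.1.** *Let $p\in\Omega$, $W=J^m_{\nu_m}\cdots J^1_{\nu_1}$, $\lambda>0$ and $t\in(0,1]$. Let $\Lambda$ satisfy*
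$$\max\{2,\lambda L\}\le\Lambda\le\min\{2+2/m,\ 2/t\}.$$
*Put $k=1-2/\Lambda$, $\omega=\Lambda t/2$, $c=\frac12(1-2k)^2$ and*
$$E(x)=\frac12\|x-p\|^2+k\lambda\,\psi(Wx)-\frac{k\Lambda}{4}\|x-Wx\|^2. \tag{3.3}$$
*For $x\in H$ define*
$$w=Wx,\quad e=x-w,\quad z=P_C(w-\lambda\nabla f(w)),\quad d=x-z,$$
$$g=\lambda(\nabla f(w)-\nabla f(p)),\qquad s=g+\frac\Lambda2e,$$
$$R'=\langle e,x-p\rangle-\frac\Lambda4\|e\|^2,\qquad R''=\lambda h(w)-\frac1\Lambda\|g\|^2 .$$
*Then $R',R''\ge0$,*
$$c\|x-p\|^2\le E(x)\le3\|x-p\|^2, \tag{3.4}$$
*and*
$$E(x-td)\le E(x)-t\Big(R'+R''+\frac{c(1-\omega)}9\big(\|s\|^2+\|d\|^2\big)\Big). \tag{3.5}$$

*Proof.* We have $0\le k\le\frac12$, $\omega\le1$ and $\Lambda/4\le\frac{m+1}{2m}$. By Lemma 2.3, $I-W$ is $(\Lambda/4)$-ism. Hence $R'\ge0$ and $\|e\|\le\frac4\Lambda\|x-p\|$. By (2.1),
$$R''\ge\lambda(1-\lambda L/\Lambda)h(w)\ge0. \tag{3.6}$$
Since
$$\frac12-\frac{4k}\Lambda=\frac12-2k(1-k)=c, \tag{3.7}$$
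the bound on $\|e\|$ and (2.1) give (3.4).

To prove (3.5), note that $d-e-g=w-z-g$. The characterization of $P_C$ and the optimality of $p$ give
$$\langle d-e-g,z-p\rangle=\langle w-\lambda\nabla f(w)-z,z-p\rangle+\lambda\langle\nabla f(p),z-p\rangle\ge0 .$$
Using $x-p=(w-p)+e=(z-p)+d$, we obtain
$$\begin{aligned}
\langle d,x-p\rangle&\ge\langle e,x-p\rangle+\langle g,w-p\rangle+\langle g,e\rangle+\langle d-e-g,d\rangle\\
&=R'+R''+\frac1\Lambda\|s\|^2+\|d\|^2-\langle e+g,d\rangle .
\end{aligned}\tag{3.8}$$

Let $y=x-td$, and define the vector $\varepsilon$ by $y-Wy=e+t\varepsilon$. Then $Wy-w=-t(d+\varepsilon)$. Inverse strong monotonicity of $I-W$ at the pair $x,y$ says that
$$\mathcal I:=\langle d,\varepsilon\rangle+\frac\Lambda4\|\varepsilon\|^2\le0. \tag{3.9}$$
Apply (2.2) with $\lambda L\le\Lambda$ to the middle term of (3.3), and expand the other two terms. This gives
$$\frac{E(y)-E(x)}t\le-\langle d,x-p\rangle+\frac t2\|d\|^2-k\langle g,d+\varepsilon\rangle+k\omega\|d+\varepsilon\|^2-\frac{k\Lambda}2\langle e,\varepsilon\rangle-\frac{k\omega}2\|\varepsilon\|^2 .$$

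Now insert (3.8) and put $v=d-\frac{k\Lambda}2\varepsilon$. Because $1-k=2/\Lambda$, the terms that are linear in $e$ and $g$ combine to
$$\langle e+g,d\rangle-k\langle g,d+\varepsilon\rangle-\frac{k\Lambda}2\langle e,\varepsilon\rangle=\frac2\Lambda\langle s,v\rangle .$$
Completing the square in $s$, we get
$$\frac{E(y)-E(x)}t\le-R'-R''-\frac1\Lambda\|s-v\|^2+\Phi, \tag{3.10}$$
where
$$\Phi=\frac1\Lambda\|v\|^2-\Big(1-\frac t2\Big)\|d\|^2+k\omega\|d+\varepsilon\|^2-\frac{k\omega}2\|\varepsilon\|^2 .$$

We have $1/\Lambda=(1-k)/2$, $t=\omega(1-k)$ and $k\Lambda=\Lambda-2$. So the coefficients of $\|d\|^2$, $\langle d,\varepsilon\rangle$ and $\|\varepsilon\|^2$ in $\Phi$ are
$$-(1-\omega)\frac{1+k}2,\qquad k-2k(1-\omega),\qquad\frac{k\Lambda}4-(1-\omega)\frac k2 .$$
In other words,
$$\Phi=k\,\mathcal I-(1-\omega)Q,\qquad Q:=\frac{1+k}2\|d\|^2+2k\langle d,\varepsilon\rangle+\frac k2\|\varepsilon\|^2 .$$
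By (3.9) and (3.7),
$$\begin{aligned}
Q\ge Q+2k^2\mathcal I&=(1+k)\Big(\frac12\|d\|^2+2k\langle d,\varepsilon\rangle+\frac{k\Lambda}4\|\varepsilon\|^2\Big)\\
&\ge(1+k)\Big(\frac12-\frac{4k}\Lambda\Big)\|d\|^2\ge c\|d\|^2 .
\end{aligned}$$
Therefore $\Phi\le-c(1-\omega)\|d\|^2$.

Finally, (3.9) gives $\|\varepsilon\|\le\frac4\Lambda\|d\|$, so $\|v\|\le2\|d\|$. It follows that
$$\|s\|^2+\|d\|^2\le2\|s-v\|^2+9\|d\|^2 .$$
Since $2c(1-\omega)/9\le1/9\le1/\Lambda$, inequality (3.10) implies (3.5). ∎

**Theorem 3.2.** *Let $\{x_n\}$ be generated by (3.2). Assume that*

- (C1) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (C2) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*
- (C3) *$\liminf_n\lambda_n>0$ and $\lambda_{n+1}-\lambda_n\to0$;*
- (C4) *$\liminf_n\nu_{i,n}>0$ and $\nu_{i,n+1}/\nu_{i,n}\to1$ for each $i$;*
- (C5) *$\limsup_n(1-\beta_n)\lambda_nL<2$.*

*Assume also that one of the following holds:*

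- (a) *$\limsup_n\lambda_nL<2+2/m$;*
- (b) *$m\ge2$, $\lambda_nL=2+2/m$ for all $n$, and each $\nu_{i,n}$ is independent of $n$.*

*Then $\{x_n\}$ converges strongly to the solution $q\in\Omega$ of (3.1).*

*Proof.* All estimates below are for sufficiently large $n$, and the constants in $O(\cdot)$ do not depend on $n$. Put $t_n=1-\beta_n$.

In case (a), use (C2), (C5) and (a) to choose $\epsilon>0$ so small that $\Lambda_n:=\max\{2,\lambda_nL\}+\epsilon$ satisfies
$$\Lambda_n\le2+\frac2m-\epsilon,\qquad\Lambda_nt_n\le2-\epsilon .$$
In case (b), put $\Lambda_n=2+2/m$. In both cases
$$\limsup\Lambda_n<4,\qquad\limsup\Lambda_nt_n<2,\qquad\liminf t_n>0 .$$

Apply Lemmas 2.3 and 3.1 with $p=q$, $x=x_n$ and the parameters of step $n$, and attach the index $n$ to the resulting quantities. Define
$$y_n=x_n-t_nd_n,\qquad N_n=1+\|x_n-q\|,$$
$$D_n=R_n'+R_n''+\|s_n\|^2+\|d_n\|^2,\qquad\delta_n^2=\sum_i\|a_{i,n}\|^2+h(w_n)+\|d_n\|^2 .$$
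By Lemma 3.1 there are $c_1,c_2>0$ such that
$$c_1\|x_n-q\|^2\le E_n(x_n)\le3\|x_n-q\|^2,\qquad E_n(y_n)\le E_n(x_n)-2c_2D_n. \tag{3.11}$$
The mappings involved are uniformly Lipschitzian and fix $q$, so $\delta_n=O(N_n)$ and $D_n=O(N_n^2)$.

**Step 1.** We show that $\delta_n^2=O(D_n)$ in case (a), and that in both cases
$$\delta_n^2=O\big(N_n\sqrt{D_n}\big). \tag{3.12}$$

We omit the index $n$ in this step. Identity (2.3) with $x'=q$ gives
$$R'=\sum_i\langle a_i,u_i-q\rangle+\frac12\sum_i\|a_i\|^2-\frac{\Lambda-2}4\|e\|^2 .$$
In case (a), the inequality $\|e\|^2\le m\sum_i\|a_i\|^2$ yields $R'\ge\frac{m\epsilon}4\sum_i\|a_i\|^2$. Also, (3.6) yields $R''\ge\frac{\lambda\epsilon}4h(w)$. Thus $\delta^2=O(D)$, and (3.12) follows.

In case (b),
$$R'=\sum_i\langle a_i,u_i-q\rangle+\frac12\sum_i\Big\|a_i-\frac em\Big\|^2 ,$$
and all the terms are nonnegative. Hence $\|a_i-a_j\|\le2\sqrt D$ and $\langle a_1,u_1-q\rangle\le D$. Since $a_2=u_1-u_2$ and $\langle a_2,u_2-q\rangle\ge0$,
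$$\|a_2\|^2\le\langle a_2,u_1-q\rangle=\langle a_2-a_1,u_1-q\rangle+\langle a_1,u_1-q\rangle\le2N\sqrt D+D .$$
So every $\|a_i\|^2$, and also $\|e\|^2$, is $O(N\sqrt D)$. The same then holds for $\|g\|^2=\|s-\frac\Lambda2e\|^2$ and for $\lambda h(w)=R''+\|g\|^2/\Lambda$. This proves (3.12).

**Step 2.** We show that there is $M>0$ such that
$$E_{n+1}(x_{n+1})\le E_n(x_n)-c_2D_n-\alpha_n\langle Ax_n,x_n-q\rangle+M\alpha_n^{4/3}N_n^2. \tag{3.13}$$

We have $\|y_n-x_n\|\le\delta_n$ and $\|z_n-w_n\|\le\|d_n\|+\|e_n\|=O(\delta_n)$. Moreover,
$$\beta_nx_n+t_nS_nw_n=y_n+\frac{t_n\theta_n}{1-\theta_n}(z_n-w_n).$$
Since $\theta_n\le\alpha_n$ and $G$ is Lipschitzian, it follows that
$$\|x_{n+1}-y_n+\alpha_nAx_n\|=O(\alpha_n\delta_n),\qquad\|x_{n+1}-y_n\|=O(\alpha_nN_n).$$
Consequently,
$$\frac12\|x_{n+1}-q\|^2-\frac12\|y_n-q\|^2=-\alpha_n\langle Ax_n,x_n-q\rangle+O(\alpha_nN_n\delta_n+\alpha_n^2N_n^2). \tag{3.14}$$

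For the other two terms of the Lyapunov function, put $\bar w_n=W_ny_n$, $\bar e_n=y_n-\bar w_n$ and
$$\kappa_n=|\lambda_{n+1}-\lambda_n|+\sum_i\Big|1-\frac{\nu_{i,n+1}}{\nu_{i,n}}\Big| .$$
Then $\kappa_n\to0$, and $\kappa_n=0$ in case (b).

The resolvents are nonexpansive. Hence $\|\bar w_n-w_n\|\le\delta_n$, and each of the $m$ displacements in the evaluation of $W_ny_n$ has norm at most $3\delta_n$. Together with (2.1) and (2.2), this gives
$$\|\bar e_n\|=O(\delta_n),\qquad\|\nabla f(\bar w_n)-\nabla f(q)\|=O(\delta_n),\qquad\psi(\bar w_n)=O(\delta_n^2).$$
Applying Lemma 2.1(b) to one factor at a time, we find $\|W_{n+1}y_n-W_ny_n\|=O(\kappa_n\delta_n)$. Therefore
$$\|w_{n+1}-\bar w_n\|+\|e_{n+1}-\bar e_n\|=O(\varrho_n),\qquad\varrho_n:=\alpha_nN_n+\kappa_n\delta_n .$$
Using (2.2) again, we obtain
$$|\psi(w_{n+1})-\psi(\bar w_n)|+\big|\|e_{n+1}\|^2-\|\bar e_n\|^2\big|=O(\varrho_n\delta_n+\varrho_n^2).$$
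The coefficients $k_n\lambda_n$ and $k_n\Lambda_n/4$ in (3.3) are bounded, and they change by $O(\kappa_n)$ from step $n$ to step $n+1$. Combining these estimates with (3.14), we get
$$E_{n+1}(x_{n+1})-E_n(y_n)=-\alpha_n\langle Ax_n,x_n-q\rangle+O(\alpha_nN_n\delta_n+\alpha_n^2N_n^2+\kappa_n\delta_n^2). \tag{3.15}$$

By Step 1, the term $\kappa_n\delta_n^2$ is $O(\kappa_nD_n)$ in case (a). It vanishes in case (b). By (3.12),
$$\alpha_nN_n\delta_n=O\big(\alpha_nN_n^{3/2}D_n^{1/4}\big).$$
Young's inequality with exponents $4$ and $4/3$ bounds this by an arbitrarily small multiple of $D_n$ plus $O(\alpha_n^{4/3}N_n^2)$. So the remainder in (3.15) is at most $c_2D_n+M\alpha_n^{4/3}N_n^2$. Now (3.11) gives (3.13).

**Step 3.** We show that $\{x_n\}$ is bounded.

Write $\mathcal E_n=E_n(x_n)$. We have
$$\langle Ax_n,x_n-q\rangle\ge\sigma\|x_n-q\|^2+\langle Aq,x_n-q\rangle,\qquad N_n^2\le2+2\|x_n-q\|^2 .$$
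Also $2M\alpha_n^{1/3}\le\sigma/2$ for large $n$. So (3.13) and (3.11) yield
$$\mathcal E_{n+1}\le\Big(1-\frac{\sigma\alpha_n}6\Big)\mathcal E_n+\alpha_nb_n,\qquad b_n:=\langle Aq,q-x_n\rangle-\frac{c_2D_n}{\alpha_n}+2M\alpha_n^{1/3}. \tag{3.16}$$
For some constant $M'$,
$$b_n\le\|Aq\|\sqrt{\mathcal E_n/c_1}+2M\le\frac\sigma{12}\mathcal E_n+M' .$$
Thus $\mathcal E_{n+1}\le\max\{\mathcal E_n,12M'/\sigma\}$ for large $n$, and $\{x_n\}$ is bounded by (3.11).

**Step 4.** We show that $\limsup_nb_n\le0$.

This step is a standard device, in the spirit of Maingé [11]; compare [13, Lemma 2.2]. Suppose that $b_n\ge b>0$ along a subsequence. By Step 3 we may assume that $x_n\rightharpoonup\bar x$ along it. All limits in this step are taken along this subsequence.

The definition of $b_n$ gives $D_n=O(\alpha_n)$, so $\delta_n\to0$ by (3.12). Hence $u_{i,n}\rightharpoonup\bar x$ for every $i$, and in particular $\bar x\in C$. Since $a_{i,n}/\nu_{i,n}\in M_iu_{i,n}$ and $a_{i,n}/\nu_{i,n}\to0$, Lemma 2.1(c) gives $0\in M_i\bar x$.

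Next, $w_n-z_n\to0$. Convexity and the characterization of $P_C$ give
$$f(w_n)-f(q)\le\langle\nabla f(w_n),w_n-q\rangle\le\langle\nabla f(w_n),w_n-z_n\rangle+\frac1{\lambda_n}\langle w_n-z_n,z_n-q\rangle\to0 .$$
By weak lower semicontinuity, $\bar x\in S$. Thus $\bar x\in\Omega$, and (3.1) gives the contradiction
$$b\le\langle Aq,q-\bar x\rangle\le0 .$$

**Step 5.** We show that $x_n\to q$.

By (C1), Step 4 and Lemma 2.4 applied to (3.16), we have $\mathcal E_n\to0$. The lower bound in (3.11) completes the proof. ∎

We next show that neither bound on the step can be increased.

**Theorem 3.3.** *Fix $m\ge1$, $L>0$ and constant parameters $\lambda_n=\lambda>0$, $\beta_n=\beta\in(0,1)$, $\nu_{i,n}=\nu_i>0$. Take $G=I$, $\mu=1$ and $V=0$.*

(i) *Suppose that $(1-\beta)\lambda L>2$, or that $(1-\beta)\lambda L=2$ and $\theta_n=\alpha_n$. Then there are data in $H=\mathbb R$ with $\Omega=\{0\}$ for which $|x_n|\to\infty$ whenever $x_1\ne0$ and (C1) holds.*

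(ii) *Suppose that $\lambda L>2+2/m$. Then there are data in $H=\mathbb R^2$ with $\Omega=\{0\}$, a point $x_1\in C$ and $\alpha_*>0$ such that $\|x_n\|\to\infty$ whenever $\alpha_n\le\alpha_*$ for all $n$.*

*In both examples $f$ is a convex quadratic. Each $M_i$ arises from (1.1) with $\Theta=0$, $\varphi=0$ and a Lipschitzian monotone mapping $B_i$ for which $I-B_i$ is a pseudocontractive self-mapping of $C$.*

*Proof.* Put $t=1-\beta$.

(i) Take $C=\mathbb R$, $f(x)=Lx^2/2$ and $B_i=0$. Then
$$|x_{n+1}|=(1-\alpha_n)\Big(\frac{t\lambda L}{1-\theta_n}-1\Big)|x_n| .$$
If $t\lambda L>2$, the factors are positive and tend to $t\lambda L-1>1$. If $t\lambda L=2$ and $\theta_n=\alpha_n$, they equal $1+\alpha_n$. In both cases their product tends to infinity.

(ii) Identify $\mathbb R^2$ with $\mathbb C$, write $\mathrm i$ for the imaginary unit, and let $C=\{x:\operatorname{Im}x\ge0\}$. As $\phi\to0$,
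$$\zeta:=\cos^m\!\phi\,\Big(1+(\lambda L-2)\sin^2\frac{m\phi}2\Big)=1+\frac{m^2}4\Big(\lambda L-2-\frac2m\Big)\phi^2+O(\phi^4).$$
So we can fix $\phi\in(0,\frac\pi{2m})$ with $\zeta>1$. Put $\chi=m\phi/2$ and $\xi_j=-\mathrm i\,\mathrm e^{\mathrm ij\phi}$. For $\Gamma>0$ define
$$f(x)=\frac L2\langle x,\mathrm i\,\mathrm e^{\mathrm i\chi}\rangle^2,\qquad B_jx=\Gamma\max\{\langle x,\xi_j\rangle,0\}\,\xi_j\quad(1\le j\le m).$$

Each $B_j$ is the Lipschitzian gradient of a convex function. The mapping $I-B_j$ sends $C$ into $C$ because $\operatorname{Im}(-\xi_j)>0$. The set $S$ is the ray through $\mathrm e^{\mathrm i\chi}$, and $M_j^{-1}0=\{x\in C:\langle x,\xi_j\rangle\le0\}$. Since $\langle\mathrm e^{\mathrm i\chi},\xi_m\rangle=\sin\chi>0$, we have $\Omega=\{0\}$.

The resolvents are given by
$$J^j_{\nu_j}x=x-\frac{\nu_j\Gamma}{1+\nu_j\Gamma}\max\{\langle x,\xi_j\rangle,0\}\,\xi_j \tag{3.17}$$
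whenever the right side belongs to $C$.

First replace the fractions in (3.17) by their limit $1$ as $\Gamma\to\infty$, and start at $x=1$. The successive points are $\cos^j\!\phi\;\mathrm e^{\mathrm ij\phi}$, which lie in the interior of $C$. At the last one, $w=\cos^m\!\phi\;\mathrm e^{2\mathrm i\chi}$, we have
$$\begin{aligned}
w-\lambda\nabla f(w)&=\cos^m\!\phi\;\mathrm e^{\mathrm i\chi}\big(\cos\chi+\mathrm i(1-\lambda L)\sin\chi\big)\\
&=\zeta-\mathrm i(\lambda L-2)\cos^m\!\phi\,\sin\chi\cos\chi .
\end{aligned}$$
The imaginary part is negative, so the projection of this point onto $C$ is $\zeta>1$.

These strict inequalities persist for large $\Gamma$ and for $x$ near $1$. Fix such a $\Gamma$, and write $z(x)=P_C(I-\lambda\nabla f)Wx$. All the mappings are positively homogeneous. Hence there are $\delta,\epsilon,c_0>0$ such that, on the sector
$$\Sigma=\{x:\operatorname{Re}x>0,\ |\operatorname{Im}x|\le\delta\operatorname{Re}x\},$$
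we have
$$z(x)\in\mathbb R,\qquad z(x)\ge(1+\epsilon)\operatorname{Re}x,\qquad|z(x)-Wx|\le c_0\operatorname{Re}x .$$

The iteration reads $x_{n+1}=(1-\alpha_n)\tilde y_n$, where
$$\tilde y_n=\beta x_n+tz(x_n)+\frac{t\theta_n}{1-\theta_n}\big(z(x_n)-Wx_n\big).$$
If $x_n\in\Sigma$, then
$$\operatorname{Re}\tilde y_n\ge(1+t\epsilon-2c_0\alpha_n)\operatorname{Re}x_n,\qquad|\operatorname{Im}\tilde y_n|\le(\beta\delta+2c_0\alpha_n)\operatorname{Re}x_n .$$
Choose $\alpha_*\in(0,\frac12)$ so that $2c_0\alpha_*\le t\delta$ and $(1-\alpha_*)(1+t\epsilon-2c_0\alpha_*)\ge1+t\epsilon/2$. Then $x_{n+1}\in\Sigma$ and $\operatorname{Re}x_{n+1}\ge(1+t\epsilon/2)\operatorname{Re}x_n$. Taking $x_1=1$ proves (ii). ∎

With $m=2$ and $\theta_n=\alpha_n$, Theorems 3.2 and 3.3 give the exact range for Jung's algorithm.

**Corollary 3.4.** *Fix $L,\lambda,\nu,r>0$ and $\beta\in(0,1)$. Consider (1.2) with $\lambda_n=\lambda$, $\beta_n=\beta$, $\nu_n=\nu$ and $r_n=r$, where $T:C\to C$ is continuous and pseudocontractive. The following are equivalent.*

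(i) *For all data satisfying the standing assumptions with $\Omega=S\cap GMEP(\Theta,\varphi,B)\cap Fix(T)$, every $x_1\in C$ and every $\{\alpha_n\}\subset(0,\frac12)$ satisfying (C1), the sequence $\{x_n\}$ converges strongly to the solution of (3.1).*

(ii) *$\lambda L\le3$ and $(1-\beta)\lambda L<2$.*

**Corollary 3.5.** *Under the hypotheses of Theorem 3.2, the sequence defined by*
$$x_{n+1}=(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)S_nW_nx_n\big)$$
*converges strongly to the element of minimum norm in $\Omega$.*

*Proof.* Take $G=I$, $\mu=1$ and $V=0$. Then (3.1) says that $q=P_\Omega0$. ∎

**Remark 3.6.** Theorem 3.2 is false if $\nabla f$ is replaced by an arbitrary $(1/L)$-ism mapping $F$. On $H=C=\mathbb C$ take
$$Fx=\frac{L(1+2\mathrm i)}5x,\qquad M_1x=M_2x=-\frac{\mathrm i}3x .$$
The mapping $F$ is $(1/L)$-ism, and $0$ is the only common zero. Take $\nu_{i,n}=1$, $\beta_n=\frac12$, $\theta_n=0$ and $\lambda_nL=2.9$. These values satisfy (C2)–(C5) and (a). However, the iteration of Corollary 3.5 becomes
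$$x_{n+1}=(1-\alpha_n)(0.9644-0.3042\,\mathrm i)\,x_n ,$$
and $|0.9644-0.3042\,\mathrm i|^2>1.02$. It therefore diverges for $x_1\ne0$.

**Remark 3.7.** 1) Theorem 3.2 contains Theorem 3.3 of [8]. There $\lambda_nL\to2$, so (C3), (C5) and (a) hold automatically, and the assumptions on $\nu_n$ and $r_n$ imply (C4). The improvements are as follows.

- The step is no longer tied to $\alpha_n$, and its range is enlarged to the sharp threshold (1.4).
- Any finite number of equilibrium and fixed point problems is allowed.
- The restrictions on $\mu$ and $\gamma$ are reduced to $\gamma l<\mu\eta$.

2) In [8], $T$ is allowed to map $C$ into $H$, although the proof uses $Tq\in C$. For such mappings $Fix(T)$ must be replaced by $Fix(P_CT)$, and with this reading Theorem 3.2 applies. The two sets can differ. For $C=[0,1]\subset\mathbb C$ and $Tx=(1-\mathrm i)x$, they are $\{0\}$ and $C$.

3) For $m=1$, which includes the mixed equilibrium setting of [7], the threshold is $\min\{4,2/(1-\beta)\}$. We have not decided the endpoint $\lambda L=4$ when $\beta>\frac12$. Nor have we decided whether the slow variation in (C3) and (C4) is needed throughout the new range. The implicit algorithm of [8] is not considered here.
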